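# Notes on gumball machines with mean at most one: the exact bound for every target when the variance is large

Claude

*Autonomous unpublished manuscript*

**Abstract**
How small can the probability be that $n$ independent non-negative integer valued random variables, each with mean $\mu\le 1$, sum to less than a positive integer $k$? Feige's gumball problem is the case $\mu=1$, $k=n+1$. We prove that if $n\mu(1-\mu)$ exceeds an absolute constant, then for every $k$ the answer is the smaller of $(1-\mu/k)^n$ and $P(\mathrm{Bin}(n,\mu)<k)$. For arbitrary $n$ and $\mu\le1$ we prove the same formula for all but a bounded number of $k$. The constants are not computed. The variables need not be identically distributed, and the target may lie below the mean, where the sharp bounds for real valued variables are zero.

## Introduction

Fix $0<\mu\le1$ and positive integers $n,k$. Let $S=X_1+\dots+X_n$, where the $X_i$ are independent, non-negative and integer valued, with mean $\mu$. We want to find $L=L(n,\mu,k)$, the infimum of $P(S<k)$. Think of $X_i$ as the output of a gumball machine. There are two obvious designs: every machine gives $0$ or $1$, or every machine gives $0$ or $k$. They show that $L$ is at most the right side of
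$$L=\min\Big\{P(\mathrm{Bin}(n,\mu)<k),\ \Big(1-\frac{\mu}{k}\Big)^n\Big\}.\tag{1}$$

The case $\mu=1$, $k=n+1$ comes from Feige [4], and Elton [3] proved (1) in that case for identically distributed variables. Feige's conjecture has since been proved by Fu et al. [5] and by Nie and Wei [9], using a theorem of Vlassis and Thomas [10]. The result of [5] gives (1) whenever $k\ge(n+1)\mu$. Ling [8] proved Samuels' conjecture, which determines the infimum for real valued variables at every target above the mean, and Han and Nie [6] refined it. Chi, Sun and Wang [2] solved the identically distributed real valued problem. For $k\le n\mu$ the real valued infimum is $0$, because the $X_i$ may be constant. When $\mu<1$ a gumball machine cannot be constant, and these results do not determine $L$ there.

Write
$$\sigma^2=n\mu(1-\mu),\qquad \Delta=n\mu-k.$$
We prove (1) for every $k$ once $\sigma$ exceeds an absolute constant. We also prove it for all $n$ and $\mu$ when $\Delta\ge K(\sigma+1)$, where $K$ is an absolute constant. For smaller $\sigma$ this leaves a bounded number of targets, which we do not settle.

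Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define $\zeta$ by $\Phi(-\zeta)=1/e$, so that $1/3<\zeta<0.34$. It follows from our result that, as $\sigma\to\infty$, the all-or-nothing design of Feige's problem stays optimal down to $k=n\mu-(\zeta+o(1))\sigma$. At that point the optimum jumps directly to the binomial.

For targets near the mean we pass from optimal distributions to an infinitely divisible limit, identify the limit, and then deduce the exact result for finite $n$. Working at the point where two candidates tie, with the help of optimality conditions, is also the plan of [2].

## Reduction to two-point distributions

For an integer $b\ge1$, let $\pi_b$ put mass $\mu/b$ on $b$ and the rest on $0$. A *system* is a choice of independent $X_i$ with laws $\pi_{b_i}$. For a system, write
$$p_i=\mu/b_i,\quad v_i=\operatorname{Var}X_i=\mu(b_i-\mu),\quad S_i=S-X_i,$$
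$$G_i(b)=P(k-b\le S_i<k),\quad s_i=G_i(b_i)/b_i.$$
The first assertion below is the reduction of [3], with general $\mu$.

**Lemma 1**. $L$ is attained by a system with all $b_i\le k$. Such an *optimal system* satisfies
$$s_i=\max_{b\ge1}G_i(b)/b\quad\text{for every } i,\tag{2}$$
$$E[n\mu-S;\,S<k]=\sum_i v_is_i.\tag{3}$$

Proof: An admissible law is the mixture of the $\pi_b$ with weights $bP(X=b)/\mu$. Since $P(S<k)$ is linear in each law, it is enough to consider systems. For a system,
$$P(S<k)=P(S_i<k)-\mu G_i(b_i)/b_i,$$
and $G_i$ is constant for $b\ge k$. This gives the first assertion and (2). Also $E[\mu-X_i;S<k]=p_i(b_i-\mu)G_i(b_i)=v_is_i$, and summing gives (3). □

## The case that the target is far below the mean

Let $\mathcal E_0,\dots,\mathcal E_n$ be independent exponential variables with mean one. For $y\in[0,\infty)^n$ put $\kappa(y)=P(\sum_{i\ge1}y_i\mathcal E_i\le\sum_{i\ge0}\mathcal E_i)$. Vlassis and Thomas [10, Theorem 1] proved that
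$$P(\kappa(Y_1,\dots,Y_n)\le\alpha)\le\alpha,\qquad 0\le\alpha\le1,$$
whenever the $Y_i$ are independent and non-negative with means at most one. As in [5], we use this to replace our problem by one about $\kappa$. We then use an exchange of weights of the kind found in [1].

**Lemma 2**. There is an absolute constant $K\ge4$ such that $L=P(\mathrm{Bin}(n,\mu)<k)$ whenever $\Delta\ge K(\sigma+1)$.

Proof: For a vector $x=(x_1,\dots,x_n)$ of non-negative integers, put $x_0=0$ and
$$U_x=\sum_{i=0}^n(x_i-\mu)\mathcal E_i,\qquad \rho(x)=P(U_x>0)=1-\kappa(x/\mu).$$
Since $\rho$ is non-decreasing in each coordinate, the quoted theorem gives $L\ge\min\{\rho(x):\sum x_i=k\}$. Fix such an $x$. Then $U_x$ has mean $-\Delta-\mu$. Let $\omega^2$ be its variance.

Suppose first that $\omega>\Delta/4$. Then $\omega>K/4$ and $\rho(x)\ge P(U_x-EU_x>5\omega)$. By the Berry–Esseen theorem there is an absolute $\epsilon>0$ such that this is at least $\Phi(-5)/2$ if all $|x_i-\mu|\le\epsilon\omega$. Take $K\ge4/\epsilon$, so that otherwise some $x_i-\mu>\epsilon\omega$. In that case require that $\mathcal E_i>1+7/\epsilon$ and that the centered sum of the other terms be at least $-2\omega$. Chebyshev's inequality gives $\rho(x)\ge\frac34e^{-1-7/\epsilon}$. For large $K$ both lower bounds exceed $K^{-2}$, while $P(\mathrm{Bin}(n,\mu)<k)\le\sigma^2/\Delta^2\le K^{-2}$.

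Now suppose that $\omega\le\Delta/4$. Since $k\le n-4$, at least four of $x_1,\dots,x_n$ vanish. If some $x_i\ge2$, form $x'$ by replacing a pair $(x_i,0)$ with $(x_i-1,1)$. This lowers the variance. Let $g$ be the density of
$$U_x+(x_i-1-\mu)\mathcal E'+(1-\mu)\mathcal E'',$$
where $\mathcal E',\mathcal E''$ are new independent exponentials. Characteristic functions show that $g$ is $C^2$, and that the density of $U_x$ minus that of $U_{x'}$ is $(x_i-1)g''$. Hence
$$\rho(x)-\rho(x')=-(x_i-1)g'(0).$$
The density $g$ is log-concave, with mean at most $\omega-\Delta$ and variance at most $2\omega^2$. A mode of a unimodal law is within $\sqrt3$ standard deviations of its mean [7]. So the mode of $g$ is at most $(1+\sqrt6)\omega-\Delta<0$, and $\rho(x)\ge\rho(x')$.

Repeating the exchange, we reach a vector of $k$ ones and $n-k$ zeros. For that vector, $\rho=P(\mathrm{Beta}(k,n+1-k)>\mu)=P(\mathrm{Bin}(n,\mu)<k)$. □

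## Inequalities for infinitely divisible laws

Say that $W$ has *type* $(a,\nu)$ if
$$\log Ee^{iuW}=-\frac{a^2u^2}{2}+\int(e^{iub}-1-iub)\,\nu(db).$$
Here $a\ge0$, $\nu$ is a measure on a bounded interval $(0,M]$, and $\operatorname{Var}W=a^2+\int b^2\nu(db)$ is finite and positive. Such a $W$ has mean zero and all exponential moments. If $a>0$, it has a positive density $f$ with bounded derivatives of all orders. If $a=0$, read $a^2f$ as $0$.

We use the standard covariance identity
$$E[-W;\,W<t]=a^2f(t)+\int b\,P(t-b\le W<t)\,\nu(db).\tag{4}$$
To obtain it, split the factor $W$ into its Gaussian part, its compensated jumps larger than $\epsilon$, and a remainder. Apply Gaussian integration by parts to the first and the Mecke formula to the second. The remainder tends to $0$ in $L^2$ as $\epsilon\to0$.

**Lemma 3**. Let $W$ have type $(a,\nu)$, let $D=t-W$, and suppose $P(D>0)>0$. Then
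$$-\log P(W<t)=\int_0^\infty\frac{a^2f(t)+\int b\,E[e^{-\theta(b-D)};\,0<D\le b]\,\nu(db)}{E[e^{\theta D};\,D>0]}\,d\theta .$$

Proof: Let $P_\theta$ have density $e^{\theta D}/Ee^{\theta D}$ with respect to $P$. Under $P_\theta$, the variable $W-E_\theta W$ has type $(a,e^{-\theta b}\nu)$. Also
$$\frac{d}{d\theta}P_\theta(W<t)=E_\theta[E_\theta W-W;\,W<t].$$
By (4) applied under $P_\theta$, the integrand in the lemma is $\frac{d}{d\theta}\log P_\theta(W<t)$. Finally, $P_\theta(W<t)\to1$ as $\theta\to\infty$. □

The next lemma is a limiting form of Feige's inequality with its equality case. Compare the equality cases for finite sums in [6].

**Lemma 4**. If $W$ has type $(a,\nu)$ and variance one, and $P(W<0)\le1/e$, then $W+1$ is Poisson with mean one.

Proof: Take $t=0$, $F=P(W<0)>0$ and $d=E[D\mid D>0]$. In Lemma 3 the numerator is at most $Fd$, by (4). The denominator is at least $Fe^{\theta d}$, by Jensen's inequality. Thus $-\log F\le1$.

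Equality must hold, so $F=1/e$ and $D=d$ on $\{D>0\}$. Hence $W+d$ is non-negative and infinitely divisible, with mass $1/e$ at $0$ and no mass in $(0,d)$. It is therefore compound Poisson with total rate one and jumps at least $d$. Its mean is $d$, so all jumps equal $d$. The variance gives $d=1$. □

We need a corresponding result at $t=-\zeta$, and first collect the numerical facts it uses. Put
$$R(y)=\frac{\Phi(y)}{\phi(y)}=\int_0^\infty e^{yx-x^2/2}dx,\qquad A(\theta)=\frac1{R(\theta-\zeta)},\qquad I(b)=\int_0^be^{-u^2/2}du.$$
The function $R$ and all its derivatives are increasing and log-convex, and $R'=1+yR$.

**Lemma 5**.

(i) $\int_0^\infty A=1$, and $\int_0^\infty e^{-u\theta}A(\theta)\,d\theta\le\frac{1.4}{1.4+u}$ for $u\ge0$.

(ii) If $b>0$ and $U$ is uniform on $[0,I(b)]$, then $E\frac{U}{1.4+U}\ge0.27-0.074/b$.

(iii) If $\eta$ is a random variable with $6\le E[R'''(\eta)+\zeta R''(\eta)]<\infty$, then $ER'''(\eta)\ge1.75\,ER''(\eta)$.

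Proof: (i) The tail $\int_\theta^\infty A=-\log\Phi(\theta-\zeta)$ equals $1$ at $\theta=0$. It is convex because $A$ decreases, and log-concave because $A$ is log-concave. At $\theta=\frac14,\frac34,\frac54,\frac74$ it exceeds $0.76,\ 0.41,\ 0.19,\ 0.08$. By the midpoint rule for a convex function, the mean of $A$ exceeds $0.72>1/1.4$.

A log-concave tail crosses the exponential tail with the same mean once, from above. So $A$ is below that exponential law in convex order, which gives the bound.

(ii) Put $x=I(b)/1.4$ and $y=1/b$. Since $\log(1+x)\le x(6+x)/(6+4x)$, the expectation is
$$1-\frac{\log(1+x)}x\ge\frac3{4+8.4/I(b)}.$$
Jensen's inequality gives $I(b)\ge be^{-b^2/6}$, and differentiation then shows that $1/I(b)-1/b$ increases. Also $1/I(1)<1.17$ and $1/I(2)<0.84$. There are three cases.

- For $b\ge2$ the bound exceeds $0.27$.
- For $1\le b\le2$ we have $1/I(b)\le y+0.34$, and $(0.27-0.074y)(6.856+8.4y)<3$ for $y\le1$.
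- For $b\le1$ we have $1/I(b)\le y+0.17$, and $(0.27-0.074y)(5.428+8.4y)<2.9$ for all $y$.

(iii) From $R(0.4)=1.7797\ldots$ we get $R''(0.4)=2.464\ldots$ and $R'''(0.4)=4.409\ldots$. Choose $y$ with $R''(y)=ER''(\eta)$. If $y\le0.4$, the ratio $ER'''(\eta)/ER''(\eta)$ is at least $6/2.5-\zeta>2$.

Suppose $y>0.4$. Since $R''''/R'''$ increases, $R'''$ is a convex function of $R''$. By Jensen's inequality the ratio is at least $R'''(y)/R''(y)\ge R'''(0.4)/R''(0.4)>1.75$. □

The hypothesis of the next lemma is the limiting form of (2).

**Lemma 6**. Let $W$ have type $(1,\nu)$ with $\nu\ne0$, and let $t=-\zeta$. Suppose that
$$P(t-x\le W<t)\le xf(t)\ \text{ for all }x>0,\ \text{ with equality on the support of }\nu.\tag{5}$$
Then $P(W<t)>1/e$.

Proof: Put $C=\int b^2\nu(db)>0$ and $p(x)=f(t-x)/f(t)$. Since $f$ is a mixture of translates of $\phi$, there is a random variable $\xi$ with
$$p(x)=Ee^{\xi x-x^2/2}\quad\text{for all real }x.$$
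By (5), each $b>0$ in the support of $\nu$ satisfies
$$\int_0^bp=b,\qquad p(b)=1,\qquad z_b:=-p'(b)\ge0.$$
Differentiating (4) in $t$ gives $f'(t)=\zeta f(t)$, that is, $E\xi=-\zeta$. Differentiating (4) twice gives
$$w:=\operatorname{Var}\xi=\int b\,(z_b-\zeta)\,\nu(db).$$

For $b$ in the support, the function $\ell(u)=\log p(b-u)+u^2/2$ is convex, with $\ell(0)=0$ and $\ell'(0)=z_b$. Jensen's inequality gives
$$1=\frac1b\int_0^bp(b-u)\,du\ge\exp(z_bb/2-b^2/6),$$
so $z_b\le b/3$. Therefore
$$w+\zeta\int b\,\nu(db)\le C/3.\tag{6}$$

Let $B$ have law $b^2\nu(db)/C$. By (6), $E[1/B]\le1/(3\zeta)<1$. Given $B=b$, let $V$ have density $p(b-u)/b$ on $[0,b]$. This density is $e^{-u^2/2}$ times the non-decreasing function $e^{\ell(u)}/b$. So
$$P(V\le x\mid B=b)\le I(x)/I(b)\le x/I(b),\qquad 0\le x\le b.$$
By Lemma 5(ii), $E\frac V{1.4+V}\ge0.196>\frac\zeta{1.4+\zeta}$. This is the case $c=1.4$ of
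$$E\frac1{c+V}<\frac1{c+\zeta},\qquad c\ge1.4.\tag{7}$$
The other cases follow by Jensen's inequality, since $1/(c+V)$ is a strictly increasing concave function of $1/(1.4+V)$.

With $\chi(\theta)=Ee^{-\theta V}$, Lemma 3 now reads
$$-\log P(W<t)=\int_0^\infty\frac{1+C\chi(\theta)}{N(\theta)}\,d\theta,\qquad N(\theta)=\int_0^\infty e^{\theta x}p(x)\,dx.\tag{8}$$

To bound $N$, put $q(x)=p(x)-e^{-\zeta x-x^2/2}$. Identity (4) says that $\int_0^\infty(x+\zeta)p=1+C$. So $\int_0^\infty(x+\zeta)q=C$, and in particular $\xi$ is not constant. Expand $e^{\xi x}$ about $\xi=-\zeta$ by Taylor's formula with integral remainder. This gives a random variable $\eta$, whose law does not depend on $x$, such that
$$q(x)=\frac w2\,E\big[x^2e^{\eta x-x^2/2}\big]\ge0.$$
Let $Q=\int_0^\infty q$ and $c=Q^{-1}\int_0^\infty xq$. Then
$$Q=\frac w2ER''(\eta),\qquad Qc=\frac w2ER'''(\eta),\qquad Q(c+\zeta)=C\ge3w,$$
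the inequality coming from (6). Lemma 5(iii) gives $c\ge1.75>1.4+\zeta$.

By Jensen's inequality, $N(\theta)\ge1/A(\theta)+Qe^{c\theta}$. Put $\alpha=1/(1+C)$ and $\alpha'=1-\alpha$. The inequality $(1+C)^2/(x+y)\le1/x+C^2/y$ gives
$$\frac{1+C\chi}{N}\le(\alpha+\alpha'\chi)\big(\alpha A+\alpha'(c+\zeta)e^{-c\theta}\big).$$
Substituting in (8),
$$-\log P(W<t)\le\alpha^2+\alpha\alpha'\Big(1+\frac\zeta c+\int_0^\infty\chi A\Big)+\alpha'^2E\frac{c+\zeta}{c+V}.$$
The last expectation is less than $1$ by (7). By Lemma 5(i) and (7),
$$\int_0^\infty\chi A\le E\frac{1.4}{1.4+V}<1-\frac\zeta{1.4+\zeta}<1-\frac\zeta c.$$
Hence $-\log P(W<t)<(\alpha+\alpha')^2=1$. □

## The case that the target is near the mean

In Lemmas 7–9 we consider a sequence of triples $(n,\mu,k)$ with
$$\sigma\to\infty,\qquad-\mu<\Delta<K(\sigma+1),\tag{9}$$
and an optimal system for each. Let $\lambda^2=\sum v_i\ge\sigma^2$ be the variance of $S$. Since $n\mu\ge\sigma^2$, we have $k\sim n\mu\to\infty$. Thus $(1-\mu/k)^n\to1/e$ and $\limsup L\le1/e$. We pass to subsequences freely, which is harmless when proving that something holds eventually.

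**Lemma 7**. We have $\max b_i=O(\lambda)$. Along a subsequence, $(S-n\mu)/\lambda$ converges in law to a variable $W$ of type $(a,\nu)$, where
$$a^2\delta_0+b^2\nu(db)=\lim\ \lambda^{-2}\sum_iv_i\,\delta_{b_i/\lambda}\quad\text{weakly}.\tag{10}$$
In particular $\operatorname{Var}W=1$. For any choice of indices $i$, $(S_i-n\mu)/\lambda$ has the same limit.

Proof: Apply Lemma 2 to the smaller target $\lfloor n\mu-K(\sigma+1)\rfloor$. With the central limit theorem, it shows that eventually $P(S_i<k)\ge L\ge c$ for a constant $c>0$. Since $ES_i\ge k-2$, Chebyshev's inequality gives $G_i(\lceil M\lambda\rceil)\ge c/2$ for a large constant $M$. By (2), $b_i\le1/s_i=O(\lambda)$.

The probability measures in (10) therefore live on a fixed compact interval, and a subsequence converges. Fix a real $u$, and let $h(b)=(e^{iub}-1-iub)/b^2$, a Lipschitz function. Uniformly in $j$,
$$Ee^{iu(X_j-\mu)/\lambda}-1=\frac{v_j}{\lambda^2}\Big[(1-p_j)h\Big(\frac{b_j-\mu}\lambda\Big)+p_jh\Big(\frac{-\mu}\lambda\Big)\Big]=\frac{v_j}{\lambda^2}\Big[h\Big(\frac{b_j}\lambda\Big)+O\Big(\frac1\lambda\Big)\Big].$$
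Since $\max v_j/\lambda^2\to0$, multiplying the characteristic functions gives the stated limit. The last assertion holds because $EX_i/\lambda\to0$. □

The next proof counts the outcomes in which at most one large value occurs, a device also used in [2].

**Lemma 8**. If $\lambda/\sigma\to\infty$, then eventually all $b_i=k$.

Proof: Here $\Delta/\lambda\to0$, so $P(W<0)\le\liminf L\le1/e$. By Lemma 4, $W+1$ is Poisson with mean one, and $L\to1/e$.

Suppose $b_i/\lambda\to x>0$ for some choice of indices. Then $P(X_i\ne0)\to0$. So $G_i(b)\to0$ if $b/\lambda\to y\in(0,1)$, and $G_i(b)\to1/e$ if $b/\lambda\to y>1$. By (2) this forces $x=1$.

Call $i$ *large* if $b_i>\lambda/2$, and *small* otherwise. Uniformly, the large $b_i$ are $(1+o(1))\lambda$ and the small $b_i$ are $o(\lambda)$. Let there be $n_1$ large and $n_0$ small indices. Let $T$ be the sum of the small $X_i$, and put
$$m=ET,\quad\tau^2=\operatorname{Var}T,\quad r=E|T-m|,\quad u=(\Delta+\mu)\frac{n_0}n\ge0,\quad\gamma=E(m-u-T)_+.$$
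The limit in (10) is $\delta_1$. Hence $n_1\mu\sim\lambda$ and $\gamma\le r\le\tau=o(\lambda)$. We claim that
$$r+u=O(\gamma),\qquad\tau^2=o(\gamma\lambda).\tag{11}$$

If $n_0=0$, all these quantities vanish. Otherwise let $b^*$ be the largest small $b_i$. Hölder's inequality gives $\tau^6\le r^2E(T-m)^4\le r^2(3\tau^4+b^{*2}\tau^2)$, so
$$\tau^2\le r\sqrt{3\tau^2+b^{*2}}=o(r\lambda).\tag{12}$$
Since also $\gamma\ge r/2-u$, it remains to show that $u=O(\gamma)$.

Each $\pi_b$ dominates $\pi_1$ in convex order. So $\gamma\ge E(m-u-T_0)_+$, where $T_0$ is $\mathrm{Bin}(n_0,\mu)$. Its variance is $\tau_0^2=\sigma^2n_0/n$, and $u=O(\tau_0^2/\sigma)=O(\tau_0)$. If $\tau_0\to\infty$, the central limit theorem gives $\tau_0=O(\gamma)$. If $\tau_0$ is bounded, the inequality in (12), applied to $T_0$, gives $u=o(E|T_0-m|)$. Then $\gamma\ge\frac12E|T_0-m|-u\ge u$ eventually. This proves (11).

Put $\epsilon=P(T\ge k)$, $q_i=P(T<k-b_i)$ and $\psi(b)=-\log(1-\mu/b)$. Since $k-m=n_1\mu-\Delta\sim\lambda$, Chebyshev's inequality and (11) give $\epsilon=o(\gamma/\lambda)$. Counting the outcomes with at most one non-zero large variable,
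$$L\ge\Big(1-\epsilon+\sum_{\text{large}}p_iq_i\Big)\prod_{\text{large}}(1-p_i).$$
The sum is eventually at most $2$. For $0\le x\le2$ and small $\epsilon$ we have $\log(1-\epsilon+x)\ge x/2-2\epsilon$. So
$$-\log L\le2\epsilon+\sum_{\text{large}}\big(\psi(b_i)-p_iq_i/2\big).\tag{13}$$

Let $\beta_0=k-m+u$ and $\beta=\beta_0+\gamma/2$. Both are asymptotic to $\lambda$. We show that eventually every term of the sum in (13) is at most $\psi(\beta)$, and strictly smaller if $b_i<\beta$.

This is clear if $b_i\ge\beta$. Otherwise let $h=\beta-b_i$, which is positive and $o(\lambda)$, and let
$$Y=k-b_i-T=m-u-T-\gamma/2+h.$$
Then $EY_+\ge\max(\gamma/2,\ h-u-\gamma/2)$. By (11), uniformly in $i$, we have $\gamma+h=O(EY_+)$ and $EY^2=o((\gamma+h)\lambda)$. Hence eventually
$$q_i=P(Y>0)\ge\frac{(EY_+)^2}{EY^2}\ge\frac{3h}\lambda.$$
Thus $p_iq_i/2\ge(\frac32-o(1))\mu h/\lambda^2$, whereas $\psi(b_i)-\psi(\beta)=(1+o(1))\mu h/\lambda^2$. This proves the bound on the terms.

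Now $\beta_0-\mu=(k-\mu)n_1/n$ and $\psi(b)=\log(1+\frac\mu{b-\mu})$. Concavity of the logarithm gives $n_1\psi(\beta_0)\le n\psi(k)$. Therefore
$$-\log L\le2\epsilon+n_1\psi(\beta)\le n\psi(k)-\big(\tfrac12-o(1)\big)\gamma/\lambda.$$
But $L\le(1-\mu/k)^n$, that is, $-\log L\ge n\psi(k)$. So eventually $\gamma=0$, and then $r=0$ by (11). As $\mu<1$, this means $n_0=0$, and so $\beta=k$. Finally, any $b_i<k$ would make the bound on $-\log L$ strict, which is impossible. □

**Lemma 9**. If $\lambda/\sigma$ is bounded, then eventually all $b_i=1$.

Proof: We may assume that $\Delta/\sigma\to z\ge0$ and that $\lambda/\sigma$ converges. Normalize by $\sigma$ in place of $\lambda$ in Lemma 7, and again call the limit $W$, of type $(a,\nu)$. Then $\operatorname{Var}W=\lim\lambda^2/\sigma^2$.

For fixed $\epsilon>0$, only $O(\sigma/\mu)$ indices have $b_i>\epsilon\sigma$. Every other index has $v_i\ge\mu(1-\mu)$, so together these carry variance at least $\sigma^2-O(\sigma)$. Hence $a\ge1$. In particular $W$ has a positive density $f$, and
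$$P(W<-z)=\lim L\le\min\{1/e,\Phi(-z)\}.\tag{14}$$
We first show that $W$ is standard normal and $z\ge\zeta$.

*Suppose $z=\zeta$.* Put $t=-\zeta$, $G(x)=P(t-x\le W<t)$ and $s=\sup_{x>0}G(x)/x$. Note that $s\ge f(t)$. By (2) and Lemma 7, $\liminf\min_i\sigma s_i\ge s$. If $b>0$ is in the support of $\nu$, there are indices with $b_i/\sigma\to b$. For these, $\sigma s_i\to G(b)/b$, so $G(b)=sb$.

Divide (3) by $\sigma$ and pass to the limit, using the bounded second moments. With (4) this gives
$$a^2f(t)+s\int b^2\nu(db)=E[-W;W<t]\ge s\Big(a^2+\int b^2\nu(db)\Big).$$
So $f(t)=s$, and (5) holds. It follows that $f(t-b)=f(t)$ on the support of $\nu$. Differentiating (4) then gives $a^2f'(t)=\zeta f(t)>0$.

Suppose $a>1$. Let $\delta\to0$ so slowly that the indices with $b_i\le\delta\sigma$ carry variance $(a^2+o(1))\sigma^2$. Reset these $b_i$ to $1$, one at a time. Each step lowers their total variance by at most $\delta\sigma$, and at the end it is at most $\sigma^2$. By stopping at a suitable step, for any fixed $a'\in(1,a)$ we get systems whose limit has type $(a',\nu)$, by the computation in Lemma 7.

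The heat equation gives $\partial P(W<t)/\partial(a^2)=f'(t)/2>0$. So for $a'$ close to $a$ the new systems eventually beat the optimal ones, which is impossible. Thus $a=1$. Lemma 6 and (14) now give $\nu=0$.

*Suppose $z\ne\zeta$.* Keep $n$ and $\mu$, and consider the target $k^*=\lfloor n\mu-\zeta\sigma\rfloor$, which also satisfies (9). Apply Lemma 8 and the preceding case along subsequences to optimal systems for $k^*$. They show that $L(n,\mu,k^*)\to1/e$. So the original systems satisfy
$$P(W<-\zeta)=\lim P(S<k^*)\ge1/e.$$
Since $f>0$, (14) rules out $z<\zeta$.

For $z>\zeta$, write $W=Z+Y$ with $Z$ standard normal and independent of $Y$. The function $H(x)=\Phi(\Phi^{-1}(x)-z+\zeta)$ is increasing and strictly convex on $(0,1)$. Thus
$$P(W<-z)=EH(\Phi(-\zeta-Y))\ge H(P(W<-\zeta))\ge H(1/e)=\Phi(-z).$$
By (14) equality holds throughout. So $Y$ is constant, and $W$ is standard normal.

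*Return to finite $n$.* We now know that $\sum\mu(b_i-1)=\lambda^2-\sigma^2=o(\sigma^2)$, so all but $o(n)$ of the $b_i$ equal $1$. Suppose some $b_i\ge2$. Then $S_i$ has at least $n/2$ summands with law $\pi_1$. The modulus of its characteristic function is therefore at most $e^{-\sigma^2u^2/\pi^2}$ for $|u|\le\pi$. Fourier inversion and dominated convergence give
$$\sigma^2\big[P(S_i=j+1)-P(S_i=j)\big]=\phi'\Big(\frac{j-n\mu}\sigma\Big)+o(1),$$
uniformly in $j$. Since $b_i=O(\sigma)$ and $z\ge\zeta>0$, the probabilities $P(S_i=j)$ are eventually strictly increasing for $k-b_i\le j\le k-1$. Then $G_i(b_i)/b_i<G_i(1)$, contrary to (2). □

**Theorem**. There are absolute constants $\sigma_0$ and $K$ with the following property. Let $0<\mu\le1$, let $n,k$ be positive integers, and put $\sigma^2=n\mu(1-\mu)$. Assume at least one of
$$\text{(a) }\sigma\ge\sigma_0,\qquad\text{(b) }k\le n\mu-K(\sigma+1),\qquad\text{(c) }k\ge(n+1)\mu.$$
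Then any independent non-negative integer valued $X_1,\dots,X_n$ with means at most $\mu$ satisfy
$$P\Big(\sum_{i=1}^nX_i<k\Big)\ge\min\Big\{P(\mathrm{Bin}(n,\mu)<k),\ \Big(1-\frac\mu k\Big)^n\Big\}.$$
Equality is attained by identically distributed variables, with common law $\pi_1$ or $\pi_k$.

Proof: Adding independent Bernoulli variables raises the means to $\mu$ and does not increase the probability. So it is enough to prove (1).

Case (b) is Lemma 2. Case (c) is the known one. By [5, Theorem 1.1], independent non-negative $Y_i$ with mean one satisfy $P(\sum Y_i<y)\ge(1-1/y)^n$ for $y\ge n+1$. Take $Y_i=X_i/\mu$ and $y=k/\mu$.

If no $\sigma_0$ worked in (a), there would be a sequence of triples violating (1) with $\sigma\to\infty$. By (b) and (c) it would satisfy (9). Choose optimal systems, and a subsequence along which $\lambda/\sigma$ either tends to infinity or stays bounded. By Lemma 8 or Lemma 9, eventually all $b_i=k$ or all $b_i=1$. In either case (1) holds, a contradiction. □

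Remark: If $\sigma<\sigma_0$, at most $K(\sigma_0+1)+2$ targets satisfy neither (b) nor (c). We conjecture that (1) holds for these too. Since the proof uses compactness, it gives no value for $\sigma_0$.

## References

[1] Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* **15** 387–395.

[2] Chi, C., Sun, S. and Wang, Y. (2026). A proof of the Erdős matching conjecture for large matchings via sharp tail probability for sums of i.i.d. nonnegative random variables. arXiv:2610.16203.

[3] Elton, J. H. (2009). Notes on Feige's gumball machines problem. arXiv:0908.3528.

[4] Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* **35** 964–984.

[5] Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P. and Zhou, Z. (2026). Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

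[6] Han, Y. and Nie, Z. (2026). A sharp refinement of Samuels' inequality via cap moves. arXiv:2608.22816.

[7] Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. *Ann. Math. Statist.* **22** 433–439.

[8] Ling, Z. (2026). On Samuels' conjecture. arXiv:2608.18392.

[9] Nie, Z. and Wei, J. (2026). On Feige's conjecture. arXiv:2607.24528.

[10] Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.
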